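\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\QED}{\hfill QED}
\newcolumntype{R}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Trading Transforms of Simple Games\\ and the Center of a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the characterization of weighted simple games by trades.
Kawana and Matsui (2021) proved that a simple game with $n$ players, monotone or not, is weighted exactly when it is $\alpha_{n+1}$-trade robust, where $\alpha_{n+1}$ is the largest determinant of a 0--1 matrix of order $n+1$.
They used Farkas' lemma and basic feasible solutions.
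Han (2026) gave a shorter proof from the separation theorem and a relation of minimum support.

We prove the same theorem by a single extremal choice, without quoting any result on linear inequalities or convex sets.
We place the coalitions at vertices of an $(n+1)$-dimensional cube and take a point nearest to the center among the simplices they span.
If this point is not the center, its coordinates give weights for the game.
If it is the center, its barycentric coordinates give a trading transform of size at most $\alpha_{n+1}$.

The same cube also yields a short proof of the bounds of Kawana and Matsui on integer weights of weighted simple games.
\end{abstract}

\section{Introduction}

Let $N=\{1,\ldots,n\}$ be a nonempty set of players.
A \emph{simple game} $G=(N,\cW)$ divides the subsets of $N$ into a family $\cW$ of \emph{winning} coalitions and a family $\cL=2^N\setminus\cW$ of \emph{losing} coalitions.
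Every division is allowed; in particular, monotonicity is never assumed.
The game is \emph{weighted} when some real weights $w_1,\ldots,w_n$ and some real quota $q$ satisfy
\begin{equation}\label{weighted}
 S\in\cW \iff \sum_{i\in S}w_i\ge q \qquad (\forall S\subseteq N).
\end{equation}

Two lists of coalitions $(X_1,\ldots,X_j;Y_1,\ldots,Y_j)$, with $j\ge1$ and with repetitions allowed, form a \emph{trading transform of size $j$} when each player occurs equally often in both lists.
We call it a \emph{certificate} (of non-weightedness) when every $X_k$ wins and every $Y_k$ loses.
A game is \emph{$m$-trade robust} when it has no certificate of size at most $m$.
We write $\alpha_m$ for the largest determinant of a 0--1 matrix of order $m$.
Since exchanging two rows reverses the sign, $\alpha_m$ also bounds the absolute values of these determinants.

The fact that the weighted games are those without certificates goes back to work in threshold logic by Elgot~\cite{Elgot} and Chow~\cite{Chow}; see~\cite{FFK} for the history.
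Taylor and Zwicker~\cite{TZ92} proved that sizes up to $2^{2^n}$ suffice, and Gvozdeva and Slinko~\cite{GS} lowered this to $(n+1)n^{n/2}$.
The main theorem of Kawana and Matsui~\cite[Theorem~2.2]{KM} lowers it to $\alpha_{n+1}$.
They apply Farkas' lemma, take a basic feasible solution of the dual system, and estimate a determinant of order up to $n+2$.

The simplest earlier proof that we know is due to Han~\cite[Section~2.1]{Han}.
It begins with the separation theorem: in a non-weighted game, the convex hulls of the winning and the losing coalitions meet.
A perturbation argument shows that a relation of minimum support is, up to scale, the only relation on that support.
Cofactors make the relation integral.
Its size is then expressed as a determinant by appending a column, and the order of that determinant is lowered by one.

In Section~\ref{trades}, we give a self-contained proof of the theorem of Kawana and Matsui.
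We add one coordinate and replace each losing coalition by its antipode.
The question whether two convex hulls meet somewhere then becomes a question about one known point, the center of an $(n+1)$-dimensional cube.
The center differs from each vertex by a half-integral vector.
So, if it lies in a simplex of determinant $\pm D$ spanned by vertices of the cube, it is the average of $2D$ vertices of that simplex, counted with repetition.
These form a certificate of size $D$.
A single nearest-point choice produces either such a simplex or weights for the game.

The tools are classical.
The encoding is the self-dualization of threshold logic~\cite{GT,Muroga}, known for games as the constant-sum extension~\cite{TZ99}.
Separation by a nearest point appears in von Neumann and Morgenstern~\cite{vNM}, and the idea of confining the search to simplices underlies the algorithm of Wolfe~\cite{Wolfe}.
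Clearing denominators by a determinant, and changing signs to reach a 0--1 matrix, are steps that we share with~\cite{KM} and~\cite{Han}.
Our contribution is the observation that these tools, applied at the center of the cube, give the exact bound directly.

An \emph{integer-weight representation} is a solution of~(\ref{weighted}) in integers.
Muroga~\cite{Muroga} bounded the weights needed in such a representation by $\alpha_n$.
For weighted games with $\emptyset\in\cL$ and $N\in\cW$, Kawana and Matsui~\cite[Theorem~3.1]{KM} obtained the simultaneous bounds $|w_i|\le\alpha_n$, $|q|\le\alpha_{n+1}$ and $1\le\sum_{i\in N}w_i\le2\alpha_{n+1}-1$.

In Section~\ref{weights}, we read all of these bounds from one affine function on the same cube.
That section is not needed for the main theorem.

\section{Short Trading Transforms of Non-weighted Simple Games}\label{trades}

Let $G=(N,\cW)$ be any simple game, and put $d=n+1$.
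Let $C=\{-\frac12,\frac12\}^d$ be the vertex set of the unit cube centered at the origin.
For a coalition $S$, let $\V{u}(S)\in C$ be the vertex whose positive coordinates are those indexed by $S\cup\{d\}$.
Then
\begin{equation}\label{affine}
 \V{x}^{\top}\V{u}(S)=\sum_{i\in S}x_i+\V{x}^{\top}\V{u}(\emptyset)
 \qquad(\forall \V{x}\in\Real^d).
\end{equation}
We represent the game by the set
\[
 P=\{\V{u}(X)\mid X\in\cW\}\cup\{-\V{u}(Y)\mid Y\in\cL\}\subseteq C .
\]
Let $K$ be the union of all simplices with vertices in $P$, that is, of the convex hulls of the affinely independent subsets of $P$.
The set $K$ is nonempty and compact, so we can choose
\[
 \V{p}\in K \quad\mbox{of least Euclidean norm.}
\]

\begin{lemma}\label{nearest}
Every $\V{v}\in P$ satisfies $\V{p}^{\top}\V{v}\ge\|\V{p}\|^2$.
\end{lemma}

\noindent
Proof.
Write $\V{p}$ as a convex combination of an affinely independent set $T\subseteq P$, discarding the points with coefficient zero.
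The point $\V{p}_\varepsilon=\V{p}+\varepsilon(\V{v}-\V{p})$ lies in $K$ for all small $\varepsilon>0$.
Indeed, if $\V{v}$ is outside the affine hull of $T$, then $T\cup\{\V{v}\}$ spans a simplex containing $\V{p}_\varepsilon$.
Otherwise $\V{p}_\varepsilon$ is an affine combination of $T$, and its coefficients remain positive for small $\varepsilon$.
Hence
\[
 0\le\|\V{p}_\varepsilon\|^2-\|\V{p}\|^2
 =2\varepsilon\,\V{p}^{\top}(\V{v}-\V{p})+\varepsilon^2\|\V{v}-\V{p}\|^2 .
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$.
\QED

\medskip
\noindent
\textbf{Case 1: $\V{p}\ne\V{0}$.}
By Lemma~\ref{nearest}, $\V{p}^{\top}\V{u}(S)$ is positive when $S$ wins and negative when $S$ loses.
By~(\ref{affine}), the game is weighted, with weights $p_1,\ldots,p_n$ and quota $-\V{p}^{\top}\V{u}(\emptyset)$.

\medskip
\noindent
\textbf{Case 2: $\V{p}=\V{0}$.}
Now the origin lies in a simplex with vertices in $P$.
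Since $C$ affinely spans $\Real^d$, we can extend these vertices to affinely independent points $\V{v}_0,\ldots,\V{v}_d\in C$.
Giving the added points coefficient zero, we have
\begin{equation}\label{bary}
 \sum_{k=0}^d\lambda_k\V{v}_k=\V{0},\qquad
 \sum_{k=0}^d\lambda_k=1,\qquad \lambda_k\ge0,
\end{equation}
where $\V{v}_k\in P$ whenever $\lambda_k>0$.
Consider the invertible $d\times d$ matrix
\[
 B=(\V{v}_1-\V{v}_0,\ \ldots,\ \V{v}_d-\V{v}_0).
\]
Its $i$-th row has entries in $\{0,1\}$ if the $i$-th coordinate of $\V{v}_0$ is negative, and in $\{0,-1\}$ otherwise.
Thus $D=|\det B|$ is an integer with $1\le D\le\alpha_{n+1}$.

By~(\ref{bary}), $B(\lambda_1,\ldots,\lambda_d)^{\top}=-\V{v}_0$, and so
\[
 2D\,(\lambda_1,\ldots,\lambda_d)^{\top}=(DB^{-1})(-2\V{v}_0).
\]
Both factors on the right are integral, the first by Cramer's rule.
Therefore $2D\lambda_1,\ldots,2D\lambda_d$ are integers, and so is $2D\lambda_0=2D-\sum_{k\ge1}2D\lambda_k$.
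Taking $2D\lambda_k$ copies of each $\V{v}_k$ gives a list of $2D$ points of $P$ with sum zero.
By the definition of $P$, this says that
\[
 \V{u}(X_1)+\cdots+\V{u}(X_a)=\V{u}(Y_1)+\cdots+\V{u}(Y_b),\qquad a+b=2D,
\]
with every $X_k$ winning and every $Y_k$ losing.
The last coordinate gives $a=b=D$.
Coordinate $i\in N$ then shows that player $i$ occurs equally often on both sides.
We have found a certificate of size~$D$.

\medskip
The two cases yield the theorem.

\begin{theorem}[Kawana and Matsui]\label{main}
A simple game with $n$ players, not necessarily monotone, is weighted if and only if it is $\alpha_{n+1}$-trade robust.
\end{theorem}

\noindent
Proof.
A weighted game has no certificate, because one of size $j$ would give
\[
 jq\le\sum_{k=1}^j\sum_{i\in X_k}w_i=\sum_{k=1}^j\sum_{i\in Y_k}w_i<jq .
\]
A non-weighted game cannot fall under Case~1, so Case~2 gives it a certificate of size $D\le\alpha_{n+1}$.
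\QED

\medskip
For example, let $n=2$ and $\cW=\{\{1\},\{2\}\}$.
Then $P$ is the vertex set of a regular tetrahedron inscribed in the three-dimensional cube.
Taking $\V{v}_0,\ldots,\V{v}_3$ to be $-\V{u}(N)$, $\V{u}(\{1\})$, $\V{u}(\{2\})$, $-\V{u}(\emptyset)$, we get
\[
 B=\begin{pmatrix}1&0&1\\0&1&1\\1&1&0\end{pmatrix},\qquad
 D=2=\alpha_3,\qquad \lambda_0=\cdots=\lambda_3=\tfrac14 .
\]
Each vertex is used once, and the certificate is $(\{1\},\{2\};N,\emptyset)$.

Table~\ref{compare} sets the proof beside the two earlier ones.
Both of them first obtain a real relation from a quoted theorem and then make it sparse.
Here, minimizing over simplices does both jobs at once.
Moreover, the size of the certificate is the very determinant that clears the denominators, and this determinant has order $n+1$ from the start.

\begin{table}[htb]
\caption{Steps in three proofs of Theorem~\ref{main}.}\label{compare}
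\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{R{2.5cm}|R{3.7cm}R{3.7cm}R{3.5cm}}
\hline
 & Kawana and Matsui~\cite{KM} & Han~\cite{Han} & This note\\
\hline
A real relation & Farkas' lemma (quoted) & separation theorem (quoted) & nearest point (proved)\\
At most $n+2$ coalitions & basic feasible solution (quoted) & minimum support and perturbation & no separate step\\
Integer multiplicities & delete redundant rows; Cramer's rule & select independent columns; cofactors & complete the simplex; Cramer's rule\\
Size at most $\alpha_{n+1}$ & change signs; lower the order by a lemma & append a column; expand; lower the order; change signs & change signs\\
\hline
\end{tabular}
\end{table}

\section{Small Integer Weights of Weighted Simple Games}\label{weights}

We keep the notation of Section~\ref{trades}.
Certificates came from a simplex containing the center.
Integer weights come from a hyperplane through $d$ points of $P$ that separates $P$ from the center.

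\begin{theorem}\label{integer}
Every weighted simple game with $n$ players has an integer-weight representation with
\[
 |w_i|\le\alpha_n\quad(\forall i\in N),\qquad
 |q|\le\alpha_{n+1},\qquad
 \sum_{i\in N}|w_i|\le2\alpha_{n+1}-1 .
\]
If $\emptyset\in\cL$ and $N\in\cW$, this representation also satisfies $\sum_{i\in N}w_i\ge1$.
\end{theorem}

\noindent
Proof.
A weighted game has no certificate, so $\V{p}\neq\V{0}$.
By Lemma~\ref{nearest}, the system
\begin{equation}\label{system}
 \V{z}^{\top}\V{v}\ge1\qquad(\forall\V{v}\in P)
\end{equation}
has the solution $\V{p}/\|\V{p}\|^2$.
Choose a solution $\V{z}$ with equality at as many points of $P$ as possible.
We claim that these points span $\Real^d$.
If not, take $\V{y}\ne\V{0}$ orthogonal to all of them.
Since $P\cup(-P)=C$ spans $\Real^d$, we may choose the sign of $\V{y}$ so that $\V{y}^{\top}\V{v}<0$ for some $\V{v}\in P$.
The largest $t$ for which $\V{z}+t\V{y}$ solves~(\ref{system}) then gives an additional equality, a contradiction.

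Thus the hyperplane $\V{z}^{\top}\V{x}=1$ contains linearly independent points $\V{v}_1,\ldots,\V{v}_d\in P$.
It is the zero set of the affine function
\[
 \Delta(\V{x})=\pm\det(\V{v}_2-\V{v}_1,\ \ldots,\ \V{v}_d-\V{v}_1,\ \V{x}-\V{v}_1).
\]
We fix the sign so that $\Delta(\V{x})=\delta(\V{z}^{\top}\V{x}-1)$ with $\delta>0$.
For $\V{x}\in C$, the displayed matrix is, like $B$, a 0--1 matrix up to the signs of its rows.
Hence the values of $\Delta$ on $C$ are integers of absolute value at most $\alpha_{n+1}$.
The coefficients $w_i=\delta z_i$ $(1\le i\le d)$ are, up to sign, the cofactors of the last column, so they are integers of absolute value at most $\alpha_n$.

Put $q=-\Delta(\V{u}(\emptyset))$, an integer with $|q|\le\alpha_{n+1}$.
By~(\ref{affine}),
\[
 \sum_{i\in S}w_i-q=\Delta(\V{u}(S))=\delta\bigl(\V{z}^{\top}\V{u}(S)-1\bigr).
\]
By~(\ref{system}), this is nonnegative when $S$ wins and at most $-2\delta$ when $S$ loses.
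So $(q;w_1,\ldots,w_n)$ represents the game.

Next, take a vertex $\V{x}\in C$ with $w_ix_i\le0$ for all $i$.
Then
\[
 \frac12\sum_{i=1}^d|w_i|+\delta=-\Delta(\V{x})\le\alpha_{n+1},
\]
so the integer $\sum_{i\in N}|w_i|$ is less than $2\alpha_{n+1}$.
Finally, if $\emptyset$ loses and $N$ wins, then $1\le q\le\sum_{i\in N}w_i$.
\QED

\section{Conclusion}

We represented a simple game by $2^n$ vertices of an $(n+1)$-dimensional cube and chose a point nearest to the center among the simplices they span.
This point supplies either weights or a certificate of size at most $\alpha_{n+1}$, which proves the theorem of Kawana and Matsui for all simple games.
The proof also gives the constant a geometric meaning: the certificate has size $(n+1)!$ times the volume of a simplex inscribed in the cube.

For weighted games, the same determinant, with one vertex left variable, gave the bounds on the integer weights, their sum and the quota.
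We have not treated the results of~\cite{KM} on rounding or on roughly weighted games.

\end{document}
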